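# Optimal Dynamic Regret for Drifting Generalized Linear Bandits with Constant Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized linear bandits (GLBs) in which both the parameter and the action set change over time. Lee and Oh (2026) gave an algorithm whose per-round computation and memory do not depend on time. Its dynamic regret is $\widetilde O(c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4})$, where $d$ is the dimension, $T$ the horizon, $P_T$ the path length, and $c_\mu$ the smallest slope of the link. We show that constant cost is compatible with the optimal rate. Given a bound on $P_T$, our algorithm `Audit-GLB` stores $O(d^2)$ numbers and, with high probability, has regret
$$\widetilde O\Big(d\sqrt{K_T}+(dK_T)^{2/3}P_T^{1/3}+d\sqrt{P_TT/c_\mu}+d^2/c_\mu\Big),$$
where $K_T\le T$ is the sum of the link's slopes at the optimal actions. We prove a lower bound matching the first two terms. The remaining terms, which are the only ones containing $c_\mu$, have lower order in $T$. The action sets and the parameters may both be chosen adaptively. The main new tool is a scalar statistic that certifies the cumulative prediction error of a single online mirror descent estimator. For environments with $\Gamma_T$ changes, a constant-memory variant reduces the exponent of $T$ from $2/3$ to $1/2+\alpha$, for any fixed $\alpha>0$.

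## 1 Introduction

In a nonstationary generalized linear bandit, a learner repeatedly picks an action $x_t$ from a set $\mathcal X_t\subset\mathbb R^d$ and earns a reward with mean $\mu(x_t^\top\theta_t^\star)$. The link $\mu$ is known. The parameter $\theta_t^\star$ is hidden and moves over time, as preferences do in recommendation and pricing. Its movement is measured by the path length $P_T$ or by the number of changes $\Gamma_T$.

Most algorithms for this problem refit a likelihood on stored data. Lee and Oh (2026) avoided this with discounted online mirror descent (OMD), which has constant cost per round. Their regret grows as $P_T^{1/4}T^{3/4}$, whereas the lower bound for linear rewards is $d^{2/3}P_T^{1/3}T^{2/3}$ (Cheung et al., 2019). It is also multiplied by $c_\mu^{-1/2}$, which for the logistic link is exponential in the norm of the parameter.

The exponent $2/3$ has been reached for fixed action sets (Wei and Luo, 2021) and for linear rewards with varying action sets (Hu et al., 2026). Both methods keep a number of learners that grows with $T$, and neither attains the factor $d^{2/3}$.

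**Table 1.** Dynamic regret, omitting logarithms, norm bounds, and terms that remain when the parameter is constant. The last column shows the dependence of memory on time. Entries for work before 2026 follow Lee and Oh (2026).

| Setting | Paper | Action sets | Regret | Memory |
|---|---|---|---|---|
| Drifting | Wei and Luo (2021) | fixed | $c_\mu^{-1}dP_T^{1/3}T^{2/3}$ | $O(t\log t)$ |
| | Wang et al. (2023) | varying | $c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}$ | $O(t)$ |
| | Lee and Oh (2026) | varying | $c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}$ | $O(1)$ |
| | Hu et al. (2026), linear only | varying | $d^{5/6}P_T^{1/3}T^{2/3}$ | $O(\log T)$ |
| | **Theorem 2** | varying | $(dK_T)^{2/3}P_T^{1/3}+d\sqrt{P_TT/c_\mu}$ | $O(1)$ |
| | **Theorem 3** (lower bound) | fixed | $(dK_T)^{2/3}P_T^{1/3}$ | any |
| Piecewise | Wei and Luo (2021) | fixed | $c_\mu^{-1}d\sqrt{\Gamma_TT}$ | $O(t\log t)$ |
| | Wang et al. (2023) | varying | $d^{2/3}\Gamma_T^{1/3}T^{2/3}$ | $O(t)$ |
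| | Lee and Oh (2026) | varying | $c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}$ | $O(1)$ |
| | **Theorem 4** | varying | $d\,\Gamma_T^{1/2-\alpha}T^{1/2+\alpha}+d\sqrt{\Gamma_TT/c_\mu}$ | $O(1/\alpha)$ |

These results leave a question open:

> *Must a learner with constant memory accept a suboptimal rate under drift?*

We show that it need not.

**Technical difficulties.** The first difficulty concerns forgetting. An estimator with a fixed time scale pays squared prediction error that is quadratic in the size of a jump, while the path length charges the jump only linearly. The usual remedy is to run $\log T$ time scales in parallel. We keep one estimator and regress its residuals on its features, reusing its curvature matrix. One scalar computed from this regression tells us when to restart.

The second difficulty is the dimension. Treating drift as misspecification loses a factor $\sqrt d$, which leads to $d^{5/6}$. We avoid the loss by capping the eigenvalues of the curvature matrix. The restart statistic must then account for the information that the cap discards.

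The third difficulty is the link. Randomized exploration learns little from actions where $\mu$ is flat, so a direct analysis puts $1/c_\mu$ in the leading term. We use a second, coarse estimator to restrict play to actions whose slope is comparable to that of the optimal action.

**Contributions.**

- We introduce capped OMD with an *audit* statistic. Between restarts, its squared prediction error is linear in the drift, and every alarm certifies a definite amount of drift (Theorem 1).
- With $O(d^2)$ memory, we obtain the drift term $\widetilde O((dK_T)^{2/3}P_T^{1/3})$ (Theorem 2) and show that it is optimal (Theorem 3). Even for linear rewards, this improves the bound of Hu et al. (2026) by $d^{1/6}$, holds with high probability, and allows an adaptive parameter path.
- For piecewise-stationary environments, we obtain the exponent $1/2+\alpha$ with $O(d^2/\alpha)$ memory (Theorem 4).

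## 2 Related Works

**Nonstationary parametric bandits.** Sliding windows, discounting and periodic restarts were analyzed by Cheung et al. (2019), Russac et al. (2019) and Zhao et al. (2020). For general action sets, the best bound for these optimistic methods has order $T^{3/4}$ (Wang et al., 2023). Wei and Luo (2021) schedule learners at many time scales, and they need no knowledge of $P_T$ or $\Gamma_T$. Hu et al. (2026) combine a logarithmic grid of misspecification-robust learners and bound the expected regret under an oblivious path. Like the tuned bounds of Hu et al. and of Lee and Oh, ours takes a budget as input.

**Stationary GLBs and exploration.** Abeille et al. (2021) showed that logistic regret is governed by the slope at the optimal action. Faury et al. (2022) and Zhang et al. (2025) attained this dependence with online updates. Our coarse estimator adapts the warm-up of Faury et al. and the on-demand exploration and elimination of Sawarni et al. (2024). Our action rule is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), with the reweighted design of Zhu et al. (2022).

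**Tracking with second-order updates.** Our basic step is an online Newton step (Hazan et al., 2007). Bounding or resetting its matrix is a familiar device in adaptive filtering (Parkum et al., 1992; Vaits et al., 2013), as is testing a filter's residuals for changes (Willsky and Jones, 1976). Baby and Wang (2019) showed that linear forecasters are suboptimal under a total-variation budget, and obtained the optimal rate through restarts driven by wavelet coefficients at all scales. For exp-concave losses, optimal rates in $T$ and $P_T$ have been obtained through ensembles (Baby and Wang, 2021; Wang et al., 2026). We have not found the audit identity of Lemma A.3, or a constant-memory guarantee like Theorem 1, in this literature.

## 3 Preliminaries

**Notations.** We write $\|x\|_M^2=x^\top Mx$, and $\|x\|$ is the Euclidean norm. The symbol $\lesssim$ hides absolute constants only. The symbol $\widetilde O$ also hides logarithms and polynomial factors in the norm bound $S$.

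### 3.1 Nonstationary Generalized Linear Bandit

There are $T\ge2$ rounds. In round $t$, the environment chooses a nonempty compact set $\mathcal X_t$ and a parameter $\theta_t^\star$, both possibly depending on the whole past. The learner sees $\mathcal X_t$, draws $x_t\in\mathcal X_t$, and observes $r_t=\mu(x_t^\top\theta_t^\star)+\xi_t$.

Let $\mathcal G_t$ be the $\sigma$-field generated by the past together with $(\mathcal X_t,\theta_t^\star)$. Let $\mathcal F_t$ also include the learner's draw.

**Assumption 1 (Boundedness).** All actions have norm at most $1$, $\theta_t^\star\in\Theta:=\{\theta:\|\theta\|\le S\}$, and $r_t\in[0,1]$.

**Assumption 2 (Link and noise).** The link $\mu:[-S,S]\to[0,1]$ is twice differentiable, with $0<c_\mu\le\mu'\le1$ and $|\mu''|\le\mu'$. Moreover, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\sigma_t^2:=\mathbb E[\xi_t^2\mid\mathcal F_t]\le\mu'(x_t^\top\theta_t^\star)$.

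These assumptions cover the model of Lee and Oh, a canonical exponential family on $[0,R]$ with dispersion $\phi$. To see this, replace $r$ by $r/R$ and $\theta$ by $R\theta/\phi$. The family then has unit dispersion and support in $[0,1]$. Hence $\mu'$ is the variance, and $\mu''$ is the third central moment, whose absolute value is at most the variance.

Assumption 2 implies
$$\mu'(z')\le\exp(|z'-z|)\,\mu'(z).\tag{1}$$

Let $x_t^\star$ maximize $x^\top\theta_t^\star$ over $\mathcal X_t$, and define
$$R_t=\mu(x_t^{\star\top}\theta_t^\star)-\mu(x_t^\top\theta_t^\star),\qquad \mathrm{Reg}_T=\sum_{t=1}^TR_t,\qquad K_T=\sum_{t=1}^T\mu'(x_t^{\star\top}\theta_t^\star).$$

**Setting 1: Drifting environment.** The learner knows a number $B\ge0$ such that $P_T:=\sum_{t<T}\|\theta^\star_{t+1}-\theta^\star_t\|\le B$.

**Setting 2: Piecewise-stationary environment.** The learner knows an integer $\Gamma<T$ such that $\Gamma_T:=\#\{t<T:\theta^\star_{t+1}\ne\theta^\star_t\}\le\Gamma$.

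The *path length* of a set of rounds is the length of the parameter path from its first round to its last.

Fix $\delta\in(0,1)$ and set
$$\bar S=\max\{1,S\},\qquad L=40+2\log(T/\delta),\qquad\beta^2=(d+\bar S^2)L,$$
$$\lambda=\beta^2/\bar S^2,\qquad\tilde d=\sqrt d\,\beta,\qquad\chi=\bar S^2\beta^4/c_\mu .$$
Thus $\tilde d=\widetilde O(d)$ and $\chi=\widetilde O(d^2/c_\mu)$. We use the following relations without comment:
$$40\le L\le\lambda\le\beta^2,\qquad\max\{dL+L,\ 2\bar SL,\ \bar S^2L\}\le\beta^2,\qquad d\le\tilde d\le\beta^2 .$$

## 4 Algorithm and Main Results

We describe the estimators in Subsection 4.1 and the action rule in Subsection 4.2. Subsections 4.3 and 4.4 give the regret bounds.

### 4.1 Capped Online Mirror Descent with an Audit

An estimator has a domain $\mathcal K\in\{\Theta,\mathbb R^d\}$, a cap $\Lambda\ge\lambda$, and a state $(\theta,H)$. A *reset* sets the state to $(0,\lambda I)$. Given an observation $(x,r)$, a link $f$ and a weight $a\in(0,1]$, one step computes
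$$
\begin{aligned}
e&=f(x^\top\theta)-r, & A&=H+axx^\top,\\
\theta^+&=\arg\min_{u\in\mathcal K}\Big\{e\,x^\top u+\tfrac12\|u-\theta\|_A^2\Big\}, & H^+&=\mathrm{cap}_\Lambda(A).
\end{aligned}\tag{2}
$$
Here $\mathrm{cap}_\Lambda$ lowers every eigenvalue above $\Lambda$ to $\Lambda$. Consequently, $\lambda I\preceq H^+\preceq\Lambda I$ and $H^+\preceq A$. We run two such estimators.

**The scout.** The scout has state $(\vartheta,G)$, domain $\Theta$, and cap $\Lambda_0=4\cdot10^4\,\bar S\beta^2$. Time is divided into *blocks* of $\tau$ rounds, and the scout is reset at the start of each block.

Round $t$ is a *scouting round* if $\max_{x\in\mathcal X_t}\|x\|^2_{G_t^{-1}}>4/\Lambda_0$. The learner then plays a maximizer and updates only the scout, using $f=\mu$ and $a=\mu'(x_t^\top\vartheta_t)/(3\bar S)$.

Every other round is a *tracking round*. In such a round the scout is not updated, and it supplies
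$$
\begin{aligned}
\zeta_t&=\max_{x\in\mathcal X_t}x^\top\vartheta_t, & \mathcal A_t&=\{x\in\mathcal X_t:x^\top\vartheta_t\ge\zeta_t-\tfrac12\},\\
a_t&=\exp(-\tfrac34)\,\mu'(\zeta_t), & I_t&=[\zeta_t-\tfrac34,\zeta_t+\tfrac14]\cap[-S,S].
\end{aligned}\tag{3}
$$
By (1), $a_t\le\mu'\le5a_t$ on $I_t$. Let $f_t:\mathbb R\to\mathbb R$ be the continuous function that equals $\mu$ on $I_t$ and has slope $a_t$ elsewhere.

A tracking round is *calibrated* if $|x^\top(\vartheta_t-\theta_t^\star)|\le1/4$ for all $x\in\mathcal X_t$. In a calibrated round, (3) gives
$$x_t^\star\in\mathcal A_t,\qquad x^\top\theta_t^\star\in I_t\quad\text{for all }x\in\mathcal A_t.\tag{4}$$

**The tracker and its audit.** The tracker has state $(\theta,H)$ and domain $\mathbb R^d$. It takes one step in each tracking round, using $f_t$ and $a_t$. The tracking rounds between two of its resets form an *epoch*. Each epoch receives a *capacity* $W\ge\beta^4$ when it starts, and uses the cap $\Lambda=W/\beta^2$.

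The audit consists of a vector $v$ and a scalar $Z$, both zero after a reset. With $e$, $H$ and $A$ taken from the tracker's step, they are updated by
$$v^+=A^{-1}(Hv+e\,x),\qquad Z^+=Z+e\,x^\top v^+.\tag{5}$$
Thus $v$ regresses the tracker's residuals on the features, and $Z$ measures how predictable those residuals have been.

After a step, the epoch ends in either of two cases:

- It *expires* if the sum of its weights $a_t$ has reached $W$.
- It raises an *alarm* if $Z^+>7200\beta^2$ or $\|\theta^+\|>14\bar S$.

The total weight of an epoch is therefore at most $W+1$.

**Theorem 1 (Estimation guarantee).** *Under Assumptions 1 and 2, consider any block length and any non-anticipating choice of the capacities and of the actions $x_t\in\mathcal A_t$ in tracking rounds. With probability at least $1-\delta$, the following hold.*

*(a) Every block has $O(\chi)$ scouting rounds. In a block with path length at most $1/48$, all tracking rounds are calibrated.*

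*(b) Every epoch of calibrated rounds, with capacity $W$ and path length $p$, satisfies*
$$\sum_{t\in\mathrm{epoch}}a_t\big(x_t^\top(\theta_t-\theta_t^\star)\big)^2\le10^4\big(\beta^2+\sqrt W\,p\big).$$

*(c) If such an epoch raises an alarm, then $p>\beta^2/\sqrt W$.*

**Discussion of Theorem 1.** Part (b) is linear in $p$, however large $p$ is. By part (c), the fixed cost $\beta^2$ of an epoch that raises an alarm is also at most $\sqrt Wp$. If all rounds are calibrated and the capacity is constant, the total error is therefore of order $\beta^2(1+T/W)+\sqrt WP_T$. Balancing the terms gives the rate $d^{1/3}T^{1/3}P_T^{2/3}$ from a single estimator. The proof is in Appendix A.

**Proof sketch of Theorem 1.**

*1) Energy bound.* The standard OMD potential, together with $H\preceq\Lambda I$, gives $\|\theta-\theta^\star\|_H\lesssim\beta+\sqrt\Lambda p$. It bounds the prediction error only by the square of this quantity.

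*2) The audit removes one factor.* We also follow the bilinear potential $v^\top H(\theta-\theta^\star)$. It shows that, up to noise, the prediction error is at most $Z$ plus an inner product. One factor of this inner product has size $\sqrt Z$, and the other has size $\beta+\sqrt\Lambda p$. Before an alarm, $\sqrt Z\lesssim\beta$, which gives (b).

*3) Alarms require drift.* Conversely, $Z$ is at most a constant times the prediction error plus $O(\beta^2)$. When $\sqrt\Lambda p\le\beta$, step 1 keeps this below the threshold, which gives (c).

### 4.2 Action Selection

Fix a compact set $\mathcal A$, an estimate $\theta$, and $\varepsilon>0$. Let $\hat x$ maximize $x^\top\theta$ over $\mathcal A$, and put
$$g(x)=(\hat x-x)^\top\theta,\qquad h(x)=\frac{\varepsilon}{\varepsilon+g(x)}.$$
Choose a finitely supported distribution $\omega$ on $\mathcal A$ such that
$$h(x)(x^\top b)^2\le2d\;\mathbb E_{x'\sim\omega}\big[h(x')(x'^\top b)^2\big]\qquad\text{for all }x\in\mathcal A,\ b\in\mathbb R^d.\tag{6}$$
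This is a 2-approximate G-optimal design for the vectors $\sqrt{h(x)}\,x$ within their span. By the theorem of Kiefer and Wolfowitz (1960), such a distribution exists even with $d$ in place of $2d$.

The rule $\mathrm{Sample}(\mathcal A,\theta,\varepsilon)$ draws $x'\sim\omega$. It returns $x'$ with probability $h(x')$, and $\hat x$ otherwise.

For the drifting setting, with the convention $1/0=\infty$, we use
$$\tau=\min\Big\{T,\big\lceil\sqrt{\chi T/B}\,\big\rceil\Big\},\qquad\mathsf W(k)=\max\Big\{\beta^4,\ \min\big\{k,(\tilde dk/B)^{2/3}\big\}\Big\},\tag{7}$$
and $\mathsf W(0)=\beta^4$.

> **Algorithm 1: `Audit-GLB`**
>
> Set $k=0$ and start an epoch with capacity $W=\mathsf W(0)$. For $t=1,\dots,T$:
>
> 1. If $t$ starts a block, reset the scout.
> 2. If $t$ is a scouting round, play a maximizer of $\|x\|_{G_t^{-1}}$, update the scout, and go to the next round.
> 3. Compute (3) and play $x_t=\mathrm{Sample}(\mathcal A_t,\theta_t,\tilde d/\sqrt W)$.
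> 4. Update the tracker by (2) and the audit by (5). Add $a_t$ to $k$.
> 5. If the epoch expires or raises an alarm, reset the tracker and the audit, and set $W=\mathsf W(k)$.

**Remark 1 (Computation and memory).** Between rounds, the algorithm keeps two $d\times d$ matrices, three vectors and a few scalars. An update costs $O(d^3)$, with projection onto $\Theta$ counted as in Lee and Oh (2026). For a finite action set, the Frank–Wolfe method finds (6) with $O(d\log(2d))$ scans of the set (Todd, 2016), where a UCB rule needs one scan. None of these costs depends on $t$ or $T$.

### 4.3 Dynamic Regret Bound under Drifting Setting

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $P_T\le B$. With probability at least $1-\delta$, `Audit-GLB` satisfies*
$$\mathrm{Reg}_T\lesssim\tilde d\sqrt{K_T}+(\tilde dK_T)^{2/3}B^{1/3}+\sqrt{\chi BT}+\chi .$$
*In particular,*
$$\mathrm{Reg}_T=\widetilde O\Big(d\sqrt T+d^{2/3}B^{1/3}T^{2/3}+d\sqrt{BT/c_\mu}+d^2/c_\mu\Big).$$

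**Theorem 3.** *Let rewards follow any nondegenerate natural exponential family on $[0,1]$ with mean function $\mu$. Let $m=d-1\ge1$, $|z_0|\le S/2$ and $\kappa=\mu'(z_0)$. Suppose that*
$$\epsilon:=\tfrac1{10}\max\Big\{m/\sqrt{\kappa T},\ \big(m^2B/(\kappa T)\big)^{1/3}\Big\}\le\min\{1/4,\,S/2\}.$$
*There is a fixed action set on which, for every algorithm, some deterministic path with $P_T\le B$ and $\kappa T/2\le K_T\le2\kappa T$ gives*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{40}\max\big\{m\sqrt{\kappa T},\ (m\kappa T)^{2/3}B^{1/3}\big\}.$$

**Discussion of Theorems 2 and 3.** The first two terms of Theorem 2 are optimal in $d$, $B$ and $K_T$, and the algorithm does not need to know $K_T$. When $d\ge\bar S^2$, the drift term is within a factor $O(L^{1/3})$ of the lower bound. If $K_T\asymp\kappa T$, the drift term dominates $\sqrt{\chi BT}$ once $T/B$ exceeds $\widetilde O(d^2/(\kappa^4c_\mu^3))$.

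The lower-order terms never make the bound worse than that of Lee and Oh. Ignore logarithms, treat $S$ and the largest slope as constants, and put $u=d^2B/(c_\mu T)$. Their bound has order
$$d\sqrt{T/c_\mu}+T(du/c_\mu)^{1/4}.$$
Since $\mathrm{Reg}_T\le T$, ours is at most of order
$$d\sqrt{T/c_\mu}+T\min\{1,u^{1/3}\}.$$
The proofs are in Appendices B and C.

### 4.4 Dynamic Regret Bound under Piecewise-Stationary Setting

Theorem 2 with $B=2S\Gamma$ already gives the leading term $\widetilde O((dK_T)^{2/3}\Gamma^{1/3})$. This removes the factor $c_\mu^{-1/3}$ while keeping an online estimator, a problem that Lee and Oh left for future work.

A constant number of trackers also improves the exponent. We combine our estimators with restarts on a geometric grid and with fixed share, both standard tools (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009; György et al., 2012).

Fix an integer $1\le M\le T$, and let
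$$q=\big\lceil(T/(\Gamma+1))^{1/M}\big\rceil,\qquad N=Mq(\Gamma+1),\qquad\eta=1/(20\bar S^2).$$
Keep the scout, with $B=\Gamma$ in the definition of $\tau$. Replace the audited tracker by $M$ trackers $\theta_{t,1},\dots,\theta_{t,M}$, each with domain $\Theta$ and cap $\lambda+T$. Tracker $j$ is reset before every round $t\equiv1\pmod{q^j}$. The mixing weights $\pi_{t,j}$ start uniform and change only in tracking rounds.

In a tracking round, let $k_t$ be the total weight of the tracking rounds up to and including $t$. Play $\mathrm{Sample}(\mathcal A_t,\theta_t,\varepsilon_t)$ with
$$\theta_t=\sum_j\pi_{t,j}\theta_{t,j},\qquad\varepsilon_t=\tilde d\sqrt{N/k_t}.$$
Update every tracker by (2), using $f_t$ and $a_t$. With $F_t'=f_t$ and $\ell_t(\theta)=F_t(x_t^\top\theta)-r_tx_t^\top\theta$, set
$$\pi_{t+1,j}=\frac1{MT}+\Big(1-\frac1T\Big)\frac{\pi_{t,j}\exp(-\eta\ell_t(\theta_{t,j}))}{\sum_i\pi_{t,i}\exp(-\eta\ell_t(\theta_{t,i}))}.$$

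**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\Gamma_T\le\Gamma$. This variant stores $O(Md^2)$ numbers and, with probability at least $1-\delta$, satisfies*
$$\mathrm{Reg}_T\lesssim\tilde d\sqrt{NK_T}+\tilde d^2N+\sqrt{\chi\Gamma T}+\chi .$$

**Discussion of Theorem 4.** Fix $\alpha\in(0,1/2]$ and take $M=\lceil1/(2\alpha)\rceil$. Since $\min\{T,\tilde d^2N\}\le\tilde d\sqrt{NT}$, the regret is
$$\widetilde O\Big(d(\Gamma+1)^{1/2-\alpha}T^{1/2+\alpha}+d\sqrt{\Gamma T/c_\mu}+d^2/c_\mu\Big).$$
Taking $M=\lceil\log_2T\rceil$ instead gives $\widetilde O(d\sqrt{(\Gamma+1)T/c_\mu})$ with logarithmic memory. The proof is in Appendix D.

## 5 Conclusion

Two capped OMD estimators and one audit statistic attain the optimal leading regret for drifting GLBs, at a cost per round that does not depend on time. Our results are theoretical, and the numerical constants have not been optimized. We do not claim that the terms containing $c_\mu$ are tight. We also do not know whether constant memory suffices for an unknown budget, or for the exact exponent $1/2$ in the piecewise-stationary setting.

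# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of Theorem 1

A *run* is the sequence of steps that an estimator takes between two resets. Within a run we index all quantities by the step number $i$, and we write $(\theta_i,H_i)$ for the state of whichever estimator is under discussion. Put
$$b_i=\theta_i-\theta_i^\star,\qquad b_i^+=\theta_{i+1}-\theta_i^\star,\qquad\Delta_i=\theta_{i+1}^\star-\theta_i^\star,$$
$$y_i=x_i^\top b_i,\qquad w_i=\|x_i\|^2_{A_i^{-1}},\qquad C_i=A_i-H_{i+1}.$$
Then $b_i^+=b_{i+1}+\Delta_i$, $w_i\le1/\lambda$, and $C_i\succeq0$.

A step is *counted* if it is a scout step or is taken in a calibrated round. Whether a step in round $t$ is counted is $\mathcal G_t$-measurable. In a counted step we have $f_i(x_i^\top\theta_i^\star)=\mu(x_i^\top\theta_i^\star)$, and hence
$$e_i=s_iy_i-\xi_i .$$
Here $s_i$ is the slope of the chord of $f_i$ between $x_i^\top\theta_i^\star$ and $x_i^\top\theta_i$. If $y_i=0$, we set $s_i=\mu'(x_i^\top\theta_i^\star)$. Finally, let
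$$D_n=\sum_{i\le n}s_iy_i^2,\qquad E_n=\sum_{i\le n}e_i^2w_i,\qquad J_n=\sum_{i\le n}a_iw_i .$$

The first three lemmas are deterministic.

**Lemma A.1 (Slopes and variances).** *Every counted step satisfies*
$$a_i\le s_i\le1,\qquad\sigma_i^2\le\nu s_i,\qquad\sigma_i^2\le\nu a_i+2s_iy_i^2,\qquad|y_i|\le Y,$$
*where $(\nu,Y)=(9\bar S,2\bar S)$ for the scout and $(\nu,Y)=(5,15\bar S)$ for any tracker. For a tracker, also $s_i\le5a_i$.*

**Lemma A.2 (Capped elliptical potential).** *In every run, $J_n\le dL+\Lambda^{-1}\sum_{i\le n}a_i$.*

**Lemma A.3 (Audit identities).** *In any run of the audited tracker, let $u_i=(1-a_iw_i)x_i^\top v_i$ and $U_n=\sum_{i\le n}a_iu_i^2$. Let $Z_n$ be the audit statistic after $n$ steps. Then*
$$Z_n=\sum_{i\le n}e_iu_i+E_n,\tag{A.1}$$
$$\|v_{n+1}\|^2_{H_{n+1}}+\sum_{i\le n}\|v_{i+1}\|^2_{C_i}+U_n\le2Z_n,\tag{A.2}$$
$$\sum_{i\le n}e_iy_i=Z_n+v_{n+1}^\top H_{n+1}b_n^++\sum_{i\le n}v_{i+1}^\top C_ib_i^++\sum_{i<n}v_{i+1}^\top H_{i+1}\Delta_i.\tag{A.3}$$

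Before every step we have $Z\le7200\beta^2$. So (A.2) gives $\|v_i\|_{H_i}\le120\beta$, and therefore $|u_i|\le120\beta/\sqrt\lambda=120\bar S$.

**The good event.** We require the following inequalities for every estimator and every time interval, with the sums taken over that estimator's counted steps in the interval:
$$\Big|\sum\xi y\Big|\le\tfrac18\sum sy^2+(8\nu+Y)L,\tag{E1}$$
$$\sum\xi^2w\le2\sum\sigma^2w+1.\tag{E2}$$
For the audited tracker, we also require
$$-\sum\xi u\le\tfrac18\sum au^2+80\beta^2.\tag{E3}$$

The quantities $y$, $w$ and $u$ of round $t$ are $\mathcal F_t$-measurable. We apply Lemma A.5 to the summands multiplied by the indicator that the step is counted:

- For (E1), take $\gamma=1/(8\nu+Y)$, once for each sign.
- For (E2), take $h=1/\lambda$.
- For (E3), take $\gamma=1/(160\bar S)$ and use $\sigma^2\le5a$, which follows from (4).

Appendices B and D add three inequalities of the same kind. Each theorem uses at most $10T$ one-sided inequalities, and each inequality fails on some interval with probability at most $T\exp(-L)$. Since $10T^2\exp(-L)\le\delta$, all of them hold with probability at least $1-\delta$. We work on this event from now on.

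**Lemma A.4 (Energy bound).** *Suppose that the first $n$ steps of a run are counted and that $\sum_{i<n}\|\Delta_i\|\le p$. Let $Q=\beta^2+4\nu J_n+2+(16\nu+2Y)L$. Then*
$$E_n\le4\nu J_n+\tfrac14D_n+2,\tag{A.4}$$
$$\|b_n^+\|^2_{H_{n+1}}+\sum_{i\le n}\|b_i^+\|^2_{C_i}+\tfrac12D_n\le\big(\sqrt Q+3\sqrt\Lambda\,p\big)^2.\tag{A.5}$$

**Proof of Theorem 1.**

*Part (a).* In a scout step, the Sherman–Morrison formula gives
$$w_i=\frac{\|x_i\|^2_{H_i^{-1}}}{1+a_i\|x_i\|^2_{H_i^{-1}}}\ge\tfrac12\|x_i\|^2_{H_i^{-1}}\ge\frac2{\Lambda_0}.$$
Lemma A.2 then yields $\sum_ia_i\le\Lambda_0dL$ and $J_n\le2dL$. Since $a_i\ge c_\mu/(3\bar S)$, a block has at most $3\bar S\Lambda_0dL/c_\mu\lesssim\chi$ scouting rounds. In addition,
$$Q\le\beta^2+72\bar SdL+2+148\bar SL\le150\bar S\beta^2.$$

Let $t$ be a tracking round in a block with path length $p\le1/48$. Apply (A.5) up to the last scout step before $t$, and add the drift that has occurred since that step. This gives
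$$\|\vartheta_t-\theta_t^\star\|_{G_t}\le\sqrt{150\bar S}\,\beta+3\sqrt{\Lambda_0}\,p .$$
If the block has had no scout step yet, the left side is at most $\sqrt\lambda S\le\beta$, and the bound still holds.

Every $x\in\mathcal X_t$ has $\|x\|_{G_t^{-1}}\le2/\sqrt{\Lambda_0}$. Hence
$$|x^\top(\vartheta_t-\theta_t^\star)|\le2\sqrt{150/40000}+6p\le\tfrac18+\tfrac18 .$$

*Preparation for (b) and (c).* Consider an epoch of calibrated rounds. Lemma A.2 gives $J_n\le dL+(W+1)/\Lambda\le2\beta^2$, and so
$$Q\le41\beta^2+2+110\bar SL\le100\beta^2 .$$
The right side of (A.5) is therefore at most $(10\beta+3\sqrt\Lambda p)^2$ for every $n$.

*Part (b).* Suppose the epoch has $n+1$ steps. Its last step contributes at most $225\bar S^2\le6\beta^2$, so we may assume $n\ge1$. The first $n$ steps raised no alarm, and hence $\sqrt{2Z_i}\le120\beta$ for all $i\le n$.

Apply the Cauchy–Schwarz inequality jointly to the second and third terms on the right of (A.3). By (A.2) and (A.5), their sum is at most $120\beta(10\beta+3\sqrt\Lambda p)$. By (A.2) and $H_{i+1}\preceq\Lambda I$, the fourth term is at most $120\beta\sqrt\Lambda p$. Since $\beta\sqrt\Lambda=\sqrt W$,
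$$\sum_{i\le n}e_iy_i\le8400\beta^2+480\sqrt Wp .$$
Now $D_n=\sum e_iy_i+\sum\xi_iy_i$, and (E1) bounds the second sum by $D_n/8+28\beta^2$. Therefore
$$D_n\le9632\beta^2+549\sqrt Wp .$$
Using $a_i\le s_i$ and adding the last step proves (b).

*Part (c).* Suppose $p\le\beta^2/\sqrt W$, that is, $\sqrt\Lambda p\le\beta$. Consider any step $n$ of the epoch, including the last. By (A.5), we have $D_n\le338\beta^2$ and
$$\|\theta_{n+1}\|\le S+13\beta/\sqrt\lambda\le14\bar S .$$
From $y_iu_i\le10y_i^2+u_i^2/40$ and $s_i\le5a_i$, we get $\sum s_iy_iu_i\le10D_n+U_n/8$. Substituting this bound, (E3) and (A.4) into (A.1) gives
$$Z_n\le\tfrac{41}4D_n+\tfrac14U_n+121\beta^2 .$$
By (A.2), $U_n\le2Z_n$. Hence
$$Z_n\le\tfrac{41}2D_n+242\beta^2\le7171\beta^2,$$
and neither alarm condition holds. ∎

### A.2 Proofs of Lemmas for Theorem 1

**Proof of Lemma A.1.** For a tracker, every chord of $f_t$ has slope in $[a_t,\min\{1,5a_t\}]$. By (4), $\sigma_t^2\le5a_t$. Before each step the estimate has norm at most $14\bar S$, so $|y|\le15\bar S$.

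For the scout, $|y|\le2S$. Let $z$ be either endpoint of the chord. By (1),
$$s\ge\mu'(z)\int_0^1\exp(-u|y|)\,du\ge\frac{\mu'(z)}{1+|y|}\ge\frac{\mu'(z)}{3\bar S}.$$
The two endpoints give $a\le s$ and $\sigma^2\le3\bar Ss$. If $|y|\le1$, then (1) gives $\sigma^2\le3\mu'(x^\top\vartheta)=9\bar Sa$. If $|y|>1$, then $\sigma^2\le(1+|y|)s\le2sy^2$. ∎

**Proof of Lemma A.2.** By the matrix determinant lemma,
$$a_iw_i=1-\frac{\det H_i}{\det A_i}\le\log\det A_i-\log\det H_i .$$
Since $\log(z/\Lambda)\le(z-\Lambda)/\Lambda$, capping lowers the log-determinant by at most $\mathrm{tr}(C_i)/\Lambda$. Therefore
$$J_n\le\log\frac{\det H_{n+1}}{\det H_1}+\frac1\Lambda\sum_{i\le n}\mathrm{tr}(C_i).$$
We have $H_{n+1}=\lambda I+\sum a_ix_ix_i^\top-\sum C_i$. This gives $H_{n+1}\preceq(\lambda+T)I$, so the first term is at most $dL$. Together with $H_{n+1}\succeq\lambda I$, it also gives $\sum\mathrm{tr}(C_i)\le\sum a_i$. ∎

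**Proof of Lemma A.3.** From $H_i=A_i-a_ix_ix_i^\top$ we obtain
$$x_i^\top A_i^{-1}H_iv_i=u_i,\qquad H_iA_i^{-1}H_i=H_i-a_i(1-a_iw_i)x_ix_i^\top .$$
The first identity gives $x_i^\top v_{i+1}=u_i+e_iw_i$, which proves (A.1).

Using both identities and $0\le1-a_iw_i\le1$,
$$
\begin{aligned}
\|v_{i+1}\|_{A_i}^2&=\|v_i\|_{H_i}^2-a_i(1-a_iw_i)(x_i^\top v_i)^2+2e_iu_i+e_i^2w_i\\
&\le\|v_i\|^2_{H_i}-a_iu_i^2+2e_ix_i^\top v_{i+1}.
\end{aligned}
$$
Writing $A_i=H_{i+1}+C_i$ and summing from $v_1=0$ proves (A.2).

The audited tracker is unconstrained, so $A_ib_i^+=A_ib_i-e_ix_i$. Together with $A_iv_{i+1}=H_iv_i+e_ix_i$, this gives
$$v_{i+1}^\top A_ib_i^+=v_i^\top H_ib_i+e_iy_i-e_ix_i^\top v_{i+1}.$$
Write $A_i=H_{i+1}+C_i$, and for $i<n$ substitute $b_i^+=b_{i+1}+\Delta_i$ in the term containing $H_{i+1}$. On summing, the terms $v_i^\top H_ib_i$ telescope and leave (A.3). ∎

**Proof of Lemma A.4.** Fix $k\le n$. Since $s_i\le1$, we have $e_i^2\le2s_iy_i^2+2\xi_i^2$. By (E2), Lemma A.1 and $w_i\le1/\lambda$,
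$$E_k\le\frac{2D_k}\lambda+4\sum_{i\le k}\sigma_i^2w_i+2\le4\nu J_k+\frac{10D_k}\lambda+2 .$$
As $\lambda\ge40$, this proves (A.4) for every $k\le n$.

The point $\theta_{i+1}$ is the projection of $\theta_i-e_iA_i^{-1}x_i$ onto $\mathcal K$ in the $A_i$-norm, and $\theta_i^\star\in\mathcal K$. Hence
$$
\begin{aligned}
\|b_i^+\|_{A_i}^2&\le\|b_i\|_{H_i}^2+a_iy_i^2-2e_iy_i+e_i^2w_i\\
&\le\|b_i\|_{H_i}^2-s_iy_i^2+2\xi_iy_i+e_i^2w_i .
\end{aligned}
$$
Let $\rho=\max_{i\le n}\|b_i^+\|_{H_{i+1}}$. Because $H_{i+1}\preceq\Lambda I$,
$$\|b_{i+1}\|^2_{H_{i+1}}\le\|b_i^+\|^2_{H_{i+1}}+2\rho\sqrt\Lambda\|\Delta_i\|+\Lambda\|\Delta_i\|^2 .$$
Sum these inequalities, and use $\|b_1\|^2_{H_1}\le\beta^2$, (E1) and (A.4). With $z=\sqrt\Lambda p$, the result is
$$\|b_k^+\|^2_{H_{k+1}}+\sum_{i\le k}\|b_i^+\|^2_{C_i}+\tfrac12D_k\le Q+2\rho z+z^2 .$$
Maximizing over $k$ gives $\rho^2\le Q+2\rho z+z^2$, so $\rho\le\bar\rho:=z+\sqrt{Q+2z^2}$. The right side above is then at most $Q+2\bar\rho z+z^2=\bar\rho^2$. Finally, $\bar\rho\le\sqrt Q+3z$. ∎

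### A.3 Auxiliary Lemma

The following is a standard form of Freedman's inequality.

**Lemma A.5.** *Let $X_1,\dots,X_T$ be adapted, with conditional means $\bar X_t$ and conditional variances $\mathrm{Var}_t$. Let $\gamma>0$ be a constant with $\gamma|X_t-\bar X_t|\le1$. With probability at least $1-T\exp(-L)$, every interval satisfies*
$$\sum(X_t-\bar X_t)\le\gamma\sum\mathrm{Var}_t+L/\gamma .$$
*If $0\le X_t\le h$ for a constant $h$, then each of the inequalities*
$$\sum X_t\le2\sum\bar X_t+hL,\qquad\sum\bar X_t\le2\sum X_t+4hL$$
*holds on all intervals with the same probability.*

**Proof.** For $|z|\le1$ we have $\exp(z)\le1+z+z^2$. So, from any fixed starting time, $\exp\big(\gamma\sum(X_t-\bar X_t)-\gamma^2\sum\mathrm{Var}_t\big)$ is a supermartingale. Ville's inequality and a union bound over starting times prove the first claim. For the other two, use $\mathrm{Var}_t\le h\bar X_t$, and apply the first claim to $X_t$ with $\gamma=1/h$ and to $-X_t$ with $\gamma=1/(2h)$. ∎

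## B Proof of Theorem 2

### B.1 Main Proof of Theorem 2

**Lemma B.1 (From prediction error to regret).** *Let $x=\mathrm{Sample}(\mathcal A,\theta,\varepsilon)$. For any $\theta^\star$ and any $x^\star\in\mathcal A$,*
$$\mathbb E\,(x^\star-x)^\top\theta^\star\le3\varepsilon+\frac d\varepsilon\,\mathbb E\big(x^\top(\theta-\theta^\star)\big)^2 .$$

Write $\bar R_t=\mathbb E[R_t\mid\mathcal G_t]\le1$. In a tracking round, write $y_t=x_t^\top(\theta_t-\theta_t^\star)$ and $V_t=\mathbb E[y_t^2\mid\mathcal G_t]$, and let $\varepsilon_t$ be the parameter passed to Sample.

In a calibrated round, (4) gives $R_t\le5a_t(x_t^\star-x_t)^\top\theta_t^\star$. The interval $I_t$ has length at most $1$. Together with Lemma B.1, this yields
$$\bar R_t\le5a_t\min\{1,\ 3\varepsilon_t+dV_t/\varepsilon_t\}.\tag{B.1}$$

We add two consequences of Lemma A.5 to the good event. The first is required on every interval, with sums over its calibrated rounds, and uses $h=225\bar S^2$. The second uses $h=1$.
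$$\sum a_tV_t\le2\sum a_ty_t^2+900\beta^2,\tag{E4}$$
$$\mathrm{Reg}_T\le2\sum_{t=1}^T\bar R_t+L.\tag{E5}$$

**Proof of Theorem 2.** If $\chi B>T$, the claim follows from $\mathrm{Reg}_T\le T$. We therefore assume $\chi B\le T$, which gives $B\le\chi B\le\sqrt{\chi BT}$. By (E5), it suffices to bound $\sum_t\bar R_t$.

Let $\hat K$ be the total weight of all tracking rounds, and let
$$\Psi(k)=\tilde d\sqrt k+(\tilde dk)^{2/3}B^{1/3}.$$
Every capacity is at most $\bar W:=\mathsf W(\hat K)$. By (7),
$$\bar WB+\tilde d\sqrt{\bar W}\lesssim\Psi(\hat K)+\chi B+\chi.\tag{B.2}$$

*Step 1: Scouting rounds and bad blocks.* There are at most $1+\sqrt{BT/\chi}$ blocks. By Theorem 1(a), there are $O(\chi+\sqrt{\chi BT})$ scouting rounds.

Call a block *bad* if its path length exceeds $1/48$. There are at most $48B$ bad blocks, and the number of rounds in them is
$$n_{\rm bad}\le48B\tau\lesssim\sqrt{\chi BT}.$$
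On scouting rounds and in bad blocks we use $\bar R_t\le1$. All other rounds are calibrated.

*Step 2: Mixed epochs.* Call an epoch *mixed* if it has rounds both inside and outside bad blocks. The time span of a mixed epoch crosses an end of some bad block. Spans of different epochs are disjoint, so there are at most $96B$ mixed epochs.

By (B.1), the calibrated rounds of one epoch contribute at most $5(\bar W+1)$. In total, mixed epochs add $O(\bar WB)$.

*Step 3: One clean epoch.* Call an epoch *clean* if it has no round in a bad block. Let a clean epoch have capacity $W$ and path length $p$, so that $\varepsilon_t=\tilde d/\sqrt W$. By (B.1), (E4) and Theorem 1(b),
$$\sum_{t\in\rm epoch}\bar R_t\lesssim\tilde d\sqrt W+\frac{d\sqrt W}{\tilde d}\big(\beta^2+\sqrt Wp\big)\lesssim\tilde d\sqrt W+Wp .$$
The last step uses $d\beta^2=\tilde d^2$ and $d\le\tilde d$.

*Step 4: Summing over clean epochs.* The terms $Wp$ sum to at most $\bar WB$. If the epoch raises an alarm, Theorem 1(c) gives $\tilde d\sqrt W\le\beta^2\sqrt W\le Wp$. At most one epoch is cut off by the horizon, and for it $\tilde d\sqrt W\le\tilde d\sqrt{\bar W}$.

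It remains to sum $\tilde d\sqrt W$ over expired epochs. The function $\mathsf W_0(k)=\min\{k,(\tilde dk/B)^{2/3}\}$ is increasing and concave, and it vanishes at $0$. It is therefore subadditive.

Suppose an expired epoch starts when the running weight is $k_0$. For $k\in[k_0,k_0+W]$,
$$\mathsf W_0(k)\le\mathsf W_0(k_0)+\mathsf W_0(W)\le2W .$$
Hence $\sqrt W\le\int_{k_0}^{k_0+W}\sqrt{2/\mathsf W_0(k)}\,dk$. For different expired epochs these intervals have disjoint interiors, and they lie in $[0,\hat K]$. Thus
$$\sum_{\rm expired}\tilde d\sqrt W\le\sqrt2\,\tilde d\int_0^{\hat K}\Big(k^{-1/2}+\big(B/(\tilde dk)\big)^{1/3}\Big)dk\lesssim\Psi(\hat K).$$

*Step 5: Replacing $\hat K$ by $K_T$.* Steps 1–4 and (B.2) give
$$\sum_t\bar R_t\lesssim\Psi(\hat K)+\sqrt{\chi BT}+\chi .$$
In a calibrated round, (4) gives $a_t\le\mu'(x_t^{\star\top}\theta_t^\star)$. Hence $\hat K\le K_T+n_{\rm bad}$. By subadditivity of $\Psi$ and Young's inequality,
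$$\Psi(\hat K)\le\Psi(K_T)+2n_{\rm bad}+\tilde d^2(1+B).$$
Since $\tilde d^2\le\chi$, the last two terms are $O(\sqrt{\chi BT}+\chi)$. ∎

### B.2 Proof of Lemma B.1

Let $b=\theta-\theta^\star$ and $V=\mathbb E(x^\top b)^2$. Then
$$(x^\star-x)^\top\theta^\star=g(x)-g(x^\star)+x^\top b-x^{\star\top}b .$$
Since $g(\hat x)=0$, we have $\mathbb E\,g(x)=\mathbb E_\omega[hg]\le\varepsilon$. Also,
$$\mathbb E\,x^\top b\le\sqrt V\le\frac\varepsilon2+\frac V{2\varepsilon}.$$
Finally, $V\ge\mathbb E_\omega[h(x')(x'^\top b)^2]$, so (6) gives
$$|x^{\star\top}b|\le\sqrt{\big(\varepsilon+g(x^\star)\big)\frac{2dV}\varepsilon}\le\varepsilon+g(x^\star)+\frac{dV}{2\varepsilon}.$$
Adding the three bounds cancels $g(x^\star)$ and proves the lemma. ∎

## C Proof of Theorem 3

We repeat a hard stationary instance on consecutive segments, as in Cheung et al. (2019). The instance is localized around $z_0$, in the spirit of Abeille et al. (2021).

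**Construction.** For $u,\omega\in\{-1,1\}^m$, define
$$x_u=\tfrac1{\sqrt2}\big(1,\,u/\sqrt m\big),\qquad\theta_\omega=\sqrt2\,\big(z_0,\,\epsilon\omega/\sqrt m\big).$$
The action set is $\{x_u\}$. We have $\|x_u\|=1$, $\|\theta_\omega\|\le S$, and $x_u^\top\theta_\omega=z_0+\epsilon u^\top\omega/m$. By (1), $\mu'$ lies in $[\kappa/2,2\kappa]$ on $[z_0-\epsilon,z_0+\epsilon]$, which gives the claim about $K_T$.

Let $n=\lfloor m^2/(8\kappa\epsilon^2)\rfloor$. The argument of the floor is at least $1$, so $n\ge m^2/(16\kappa\epsilon^2)$. Divide time into segments of length $n$, the last possibly shorter. Draw an independent uniform $\omega$ for each segment.

**Path length.** If the first term attains the maximum in the definition of $\epsilon$, then $n\ge T$ and $P_T=0$. Otherwise,
$$P_T\le\frac{3\epsilon T}n\le\frac{48\kappa T\epsilon^3}{m^2}\le B .$$

**Regret.** Fix a round $t$ and a coordinate $j$. Condition on all signs except the sign $\omega_j$ of the current segment. Flipping that sign changes the natural parameter by $2\epsilon/m$ in each round of this segment, and leaves earlier segments unchanged.

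The Kullback–Leibler divergence per round is at most $\frac12\cdot2\kappa\cdot(2\epsilon/m)^2$. By the chain rule, the divergence between the two laws of the history up to $x_t$ is at most $4n\kappa\epsilon^2/m^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The played sign $u_j$ therefore differs from $\omega_j$ with probability at least $1/4$.

Each wrong sign costs at least $(\kappa/2)(2\epsilon/m)$. Summing over $j$ and $t$, the regret averaged over paths is at least $\kappa\epsilon T/4$. This equals the claimed bound, and some path attains at least the average. ∎

## D Proof of Theorem 4

We may assume $\chi\Gamma\le T$. The good event consists of (E1) and (E2) for the scout and all trackers, (E4) and (E5) for the mixture $\theta_t$, and the inequality (E6) derived next. Inequality (B.1) and Theorem 1(a) hold with unchanged proofs.

*Step 1: Error of the mixture.* In a calibrated round, let
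$$y_{t,j}=x_t^\top(\theta_{t,j}-\theta_t^\star),\qquad X_{t,j}=\ell_t(\theta_{t,j})-\ell_t(\theta_t^\star),$$
and let $s_{t,j}$ be the chord slope of tracker $j$. Then $X_{t,j}=\psi_{t,j}-\xi_ty_{t,j}$, where
$$\psi_{t,j}=\int_0^{y_{t,j}}\big(f_t(x_t^\top\theta_t^\star+z)-f_t(x_t^\top\theta_t^\star)\big)dz\in\Big[\tfrac12a_ty_{t,j}^2,\ s_{t,j}y_{t,j}^2\Big].$$
We have $|y_{t,j}|\le2\bar S$, so $\eta|\xi_ty_{t,j}|\le1$ and $\eta a_ty_{t,j}^2\le1$. Using $\sigma_t^2\le5a_t$ and $5\eta\le1/4$,
$$\mathbb E[\exp(-\eta X_{t,j})\mid\mathcal F_t]\le\exp\big(-\tfrac14\eta a_ty_{t,j}^2\big)\le1-\tfrac18\eta a_ty_{t,j}^2 .$$
Let $\Phi_t=\sum_j\pi_{t,j}\exp(-\eta X_{t,j})$. Since $y_t^2\le\sum_j\pi_{t,j}y_{t,j}^2$, we get $\mathbb E[\Phi_t\mid\mathcal F_t]\le\exp(-\eta a_ty_t^2/8)$.

Ville's inequality and a union bound over starting times now show that, with probability at least $1-T\exp(-L)$,
$$\frac\eta8\sum a_ty_t^2\le L-\sum\log\Phi_t\tag{E6}$$
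on every interval, with sums over its calibrated rounds.

*Step 2: Partition of time.* At most $\Gamma$ blocks contain a change. These blocks and the scouting rounds comprise $O(\sqrt{\chi\Gamma T}+\chi)$ rounds, as in Step 1 of Appendix B.

The other blocks form at most $\Gamma+1$ intervals. On each of them the parameter is constant and all tracking rounds are calibrated. Partition each such interval into maximal *pieces* of the form $\{iq^j+1,\dots,(i+1)q^j\}$ with $0\le j\le M$.

For each $j<M$, an interval has at most $2q$ pieces of level $j$. Across all intervals, there are at most $T/q^M\le\Gamma+1$ pieces of level $M$. So there are at most $3N$ pieces.

*Step 3: Error on one piece.* All sums in this step run over the tracking rounds of the piece.

If the piece has level $j\ge1$, tracker $j$ is reset at its start. Lemma A.2 gives $J_n\le dL+1\le\beta^2$, so Lemma A.4 with $p=0$ gives $D_n\le200\beta^2$. By (E1), $\sum X_{t,j}\lesssim\beta^2$. If the piece is a single round, the same bound holds for $j=1$, because $X_{t,1}\le6\bar S^2$.

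The mixing weights lie in $[1/(MT),1]$ and satisfy
$$\pi_{t+1,j}\ge(1-1/T)\,\pi_{t,j}\exp(-\eta X_{t,j})/\Phi_t .$$
Taking logarithms and telescoping gives
$$-\sum\log\Phi_t\le\eta\sum X_{t,j}+\log(MT)+2\le\eta\sum X_{t,j}+L .$$
Since $L/\eta\le20\beta^2$, (E6) yields $\sum a_ty_t^2\lesssim\beta^2$. Then (E4) yields $\sum a_tV_t\lesssim\beta^2$.

*Step 4: Regret.* Let $\hat K$ again be the total weight of the tracking rounds. We have $\sum_ta_t/\sqrt{k_t}\le2\sqrt{\hat K}$ and $1/\varepsilon_t\le\sqrt{\hat K/N}/\tilde d$. By (B.1), the sum of $\bar R_t$ over the tracking rounds of all pieces is at most a constant times
$$\tilde d\sqrt{N\hat K}+\frac d{\tilde d}\sqrt{\hat K/N}\cdot N\beta^2=2\tilde d\sqrt{N\hat K}.$$
Finally, $\hat K\le K_T+\Gamma\tau$, and
$$\tilde d\sqrt{N\Gamma\tau}\le\tilde d^2N+\Gamma\tau\lesssim\tilde d^2N+\sqrt{\chi\Gamma T}.$$
Adding the rounds set aside in Step 2 and applying (E5) completes the proof. ∎
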